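\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{known}{Theorem A}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Hardness of Approximation for Orthogonal Multiset CCA]
{Asymptotically Tight Hardness of Approximation for\\ Uniformly Weighted Orthogonal Multiset CCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

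\begin{document}

\begin{abstract}
Orthogonal multiset canonical correlation analysis (OMCCA), as formulated by Zhang, Wang, Bai and Li, selects $k$ orthonormal directions in each of $\ell$ views to maximize a weighted sum of trace-fractional correlations. Their self-consistent-field method has no guarantee relative to the global maximum $f_{\opt}$. We determine how strong such a guarantee can be for uniform weights and large $k$. Let $\beta^2=64/(64+9\pi^2)\approx0.4188$. For every $\eps>0$ and every sufficiently large fixed $k$, with $\ell$ part of the input, it is NP-hard to approximate $f_{\opt}$ within the factor $\beta^2+\eps$. This holds even for views of bounded dimension and bounded condition number. Conversely, for all sufficiently large $k$, a new randomized rounding of a semidefinite relaxation attains the expected value $(\beta^2-\eps)f_{\opt}-1/(\ell-1)$ or more in polynomial time. The lower bound remains valid when this additive term is allowed. For the tree weighting of Zhang et al.\ and large $k$, we obtain NP-hardness within $\beta+\eps\approx0.6471+\eps$.
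\end{abstract}

\maketitle

\section{Introduction}

Canonical correlation analysis (CCA) \cite{hote} looks for linear projections of two sets of variables that agree as closely as possible. Multiset CCA \cite{kett} does the same for several sets, or views. The projections produced by these methods are in general not orthogonal, so they distort the geometry of each view. Orthogonal CCA \cite{cugh} removes this distortion by maximizing the correlation over matrices with orthonormal columns.

Zhang, Wang, Bai and Li \cite{zwbl} extended this model to $\ell$ views. Their orthogonal multiset CCA (OMCCA) maximizes a weighted sum of pairwise correlations over a product of Stiefel manifolds. They update one view at a time and treat the resulting trace-fractional subproblem by a self-consistent-field (SCF) iteration. Their theory concerns monotonicity, convergence and necessary optimality conditions. It does not say what fraction of the optimal correlation is reached, either by their method or by any possible improvement of it.

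Two special cases suggest an answer. When the reduced dimension is $k=1$, a semidefinite relaxation is accurate within $2/\pi\approx0.64$ \cite{rssg}. When every view has exactly $k$ features, one can attain a ratio that tends to $64/(9\pi^2)\approx0.72$ as $k$ grows \cite{bks}. Both ratios refer to uniform weights, with the constant self-correlations included in the objective. In the first case orthogonality is vacuous, and in the second the denominators of the correlations are constant.

In this paper, we show that orthogonality and the denominators together make the problem harder to approximate than either special case. For uniform weights and $k\to\infty$, the threshold is $\beta^2$, where
\begin{equation}\label{eq:beta}
\alpha=\frac{8}{3\pi},\qquad \beta=\frac{\alpha}{\sqrt{1+\alpha^2}},\qquad
\beta^2=\frac{64}{64+9\pi^2}\approx0.4188 .
\end{equation}

\medskip
\noindent\textbf{Contributions.}
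Fix $\eps>0$ and let $k$ be sufficiently large in terms of $\eps$.
\begin{itemize}
\item With $k$ fixed and $\ell$ part of the input, uniformly weighted OMCCA is NP-hard to approximate within $\beta^2+\eps$ (Theorem~\ref{thm:hard}). Every subproblem in the hard instances has bounded size. Replacing the SCF iteration by a global subproblem solver therefore does not remove the obstacle.
\item A randomized polynomial-time algorithm attains the ratio $\beta^2-\eps$ in expectation for uniform weights, up to the additive term $1/(\ell-1)$ (Theorem~\ref{thm:alg}). The ratio does not depend on the dimensions or condition numbers of the views. The additive term is negligible on our hard instances, so the two bounds match.
\item Under the tree weighting of \cite{zwbl}, which keeps only $\ell-1$ pairs of views, it is still NP-hard to approximate within $\beta+\eps$ (Corollary~\ref{cor:tree}). We do not claim that this last constant is sharp.
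\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:hard} establishes the lower bound, and Section~\ref{sec:alg} gives the matching algorithm. Section~\ref{sec:concl} concludes. The lemmas are proved in Appendices~\ref{app:hard} and~\ref{app:alg}.

\medskip
\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\langle X,Y\rangle=\tr(X^{\T}Y)$, and
$\bbO^{n\times k}=\{X\in\bbR^{n\times k}:X^{\T}X=I_k\}$.
The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\tr}$. The sum of the $d$ largest singular values is $\|\cdot\|_{(d)}$. For symmetric $Y$, the matrix $Y_+$ is obtained by replacing its negative eigenvalues by zero. For a random variable $\xi$, we put $\|\xi\|_{L^2}=(\E\xi^2)^{1/2}$.

The letter $\Omega$ always denotes a matrix with $k$ columns and independent $N(0,1/k)$ entries. For $\Omega\in\bbR^{k\times k}$, let $\alpha_k=\E\|\Omega\|_{\tr}/k$. It is known that $\alpha_k\to\alpha$ as $k\to\infty$ \cite{bks}. We will use that $1/2<\alpha^2<3/4$.

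\section{Related Work}\label{sec:related}

\subsection{Multiset CCA and Orthogonality Constraints}
For $k=1$, uniformly weighted OMCCA is the classical sum-of-correlations problem. Rupnik, Skraba, Shawe-Taylor and Guettes \cite{rssg} proved that it is NP-hard and derived the bound $2/\pi$ from work of Nesterov. When all views have $k$ features, OMCCA is an instance of the little Grothendieck problem over the orthogonal group. For that problem, Bandeira, Kennedy and Singer \cite{bks} obtained the ratio $\alpha_k^2$ by taking polar factors of Gaussian matrices, and they gave a matching integrality gap. These are the closest earlier results.

Constant-factor roundings for other quadratic problems with orthogonality constraints appear in \cite{cwp,nrv}. General quadratic optimization on the Stiefel manifold is NP-hard \cite{llt}. Shu \cite{shu} recently proved the same for the unbalanced Procrustes problem, a close relative of the subproblem in \cite{zwbl}. Peregudin \cite{pere} found sharp thresholds, given by $k\times k$ Gaussian matrices, for a volume objective with one common subspace. None of these works treats sums of trace-fractional correlations. We know of no earlier approximation threshold for OMCCA with $k>1$.

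\subsection{Hardness from Smooth Label Cover}
Our reduction follows the scheme of Guruswami, Raghavendra, Saket and Wu \cite{grsw}, in the form given by Bri\"et, Regev and Saket \cite{brs}. The latter proved that the ratios $2/\pi$ for the positive semidefinite Grothendieck problem and $1/2$ for the complex noncommutative Grothendieck problem are optimal. They also remarked that a test made of random unitary matrices yields the constant $8/(3\pi)$. One of the two blocks of our test is of this kind. The second block, its interaction with the denominator, and the averaging over ranks are the new ingredients.

A Label Cover instance consists of a regular graph $(\cV,\cE)$ and a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $a:\cV\to[R]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(a(u))=\pi_{e,v}(a(v))$.

\begin{known}[\cite{grsw}; see {\cite[Theorem 2.1]{brs}}]
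For all $\zeta,\gamma>0$ there are integers $R,R'$, and an integer $t$ depending only on $\zeta$, for which it is NP-hard to distinguish between
\begin{itemize}
\item[] {\rm YES:} some labeling satisfies all edges;
\item[] {\rm NO:} every labeling satisfies fewer than $\zeta|\cE|$ edges.
\end{itemize}
This holds for instances with the following properties.
\begin{itemize}
\item[(P1)] For each $v$ and $a\ne a'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$.
\item[(P2)] Every fiber of every $\pi_{e,v}$ has at most $t$ elements.
\item[(P3)] Every set of $\mu|\cV|$ vertices spans at least $(\mu^2/2)|\cE|$ edges.
\end{itemize}
\end{known}

We use (P3) only for $\mu$ bounded below by a positive constant.

\section{A Lower Bound for Orthogonal Multiset CCA}\label{sec:hard}

\subsection{Problem Formulation}
The input consists of $\ell\ge2$ centered rational data matrices $S_i\in\bbR^{n_i\times q}$, with $n_i\ge k$. Let $C_{i,j}=S_iS_j^{\T}$. We assume throughout that $C_{i,i}\succ0$; the range constraints of \cite{zwbl} reduce rank-deficient views to this case. For $X_i\in\bbO^{n_i\times k}$, put $Z_i=S_i^{\T}X_i/\|S_i^{\T}X_i\|_{\F}$. OMCCA maximizes
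\begin{equation}\label{eq:f}
f(\{X_i\})=\sum_{i\ne j}\rho_{ij}
\frac{\tr(X_i^{\T}C_{i,j}X_j)}{\sqrt{\tr(X_i^{\T}C_{i,i}X_i)\tr(X_j^{\T}C_{j,j}X_j)}}
=\sum_{i\ne j}\rho_{ij}\langle Z_i,Z_j\rangle ,
\end{equation}
where the weights $\rho_{ij}\ge0$ sum to one. The maximum is denoted by $f_{\opt}$. Uniform weighting means $\rho_{ij}=1/(\ell(\ell-1))$, and then
\begin{equation}\label{eq:unif}
f=\frac{\|Z_1+\dots+Z_\ell\|_{\F}^2-\ell}{\ell(\ell-1)} .
\end{equation}
Maximizing over one view leads to the quantity
\begin{equation}\label{eq:N}
N_A(D)=\max_{G\in\bbO^{n\times k}}\frac{\tr(G^{\T}D)}{\sqrt{\tr(G^{\T}AG)}},\qquad A\succ0 .
\end{equation}
It is nonnegative and positively homogeneous in $D$. Its square is the optimal value of the subproblem to which \cite{zwbl} applies the SCF iteration.

\begin{theorem}\label{thm:hard}
For every $\eps>0$ there are $k_0$ and $\kappa$ such that the following holds for each fixed $k\ge k_0$. Given a uniformly weighted OMCCA instance and a rational number $f_0\ge\ell^{-1/2}$, it is NP-hard to distinguish between
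\[
f_{\opt}\ge f_0\qquad\text{and}\qquad f_{\opt}\le(\beta^2+\eps)f_0 .
\]
This remains true when every $C_{i,i}$ is diagonal, with two distinct eigenvalues and condition number at most $\kappa$, and every $n_i$ is bounded in terms of $k$ and $\eps$.
\end{theorem}

\subsection{A test built from the subproblem}
Consider a view with only $k-d$ features of small variance. These features cannot hold $k$ orthonormal columns. Every feasible $G$ must therefore use at least $d$ directions of large variance, and it pays for them in the denominator of \eqref{eq:N}. The next lemma bounds what it can receive in return.

\begin{lemma}\label{lem:bound}
Let $1\le d<k$, $m\ge d$, $\eta>0$ and $A=\diag(\eta I_{k-d},I_m)$. Let $D'$ be the first $k-d$ rows of $D$, and $D''$ the remaining rows. Then
\[
N_A(D)\le\sqrt{\frac{\|D'\|_{\tr}^2}{d}+\|D''\|_{\F}^2}+\frac{\|D''\|_{(d)}}{\sqrt d}.
\]
\end{lemma}

Thus the contributions of the two blocks combine as a root of a sum of squares, unless $D''$ has about $d$ large singular values. We will arrange that a valid label produces exactly $d$ of them, so that the contributions add. An input that encodes no label could imitate this for one value of $d$. We prevent that by drawing $d$ from many scales.

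Fix an integer $J\ge1$, a rational $\delta\in[1,2]$, and $k\ge16^J$. Let $\cD$ be the set of the $J$ powers of $4$ in the interval $(k/16^J,\,k/4^J]$. The test takes a tuple $M=(M_1,\dots,M_R)$ of $k\times k$ matrices, with norm $\|M\|^2=\sum_a\|M_a\|_{\F}^2$.

Draw $\omega=(d,U_1,\dots,U_R)$ uniformly, where $d\in\cD$ and each $U_a$ is a $k\times k$ signed permutation matrix. Let $U_a'$ be the first $k-d$ rows of $U_a$, and $U_a''$ the last $d$ rows. Define
\[
D'=\delta\sqrt{\frac dk}\,\sum_{a=1}^RU_a'M_a,\qquad
D''=\sqrt{\frac kd}\begin{bmatrix}U_1''M_1\\ \vdots\\ U_R''M_R\end{bmatrix},\qquad
D_\omega(M)=\begin{bmatrix}D'\\D''\end{bmatrix},
\]
and
\[
A_\omega=\diag\big((d/k)^2I_{k-d},\,I_{Rd}\big),\qquad
\Psi(M)=\E_\omega\,N_{A_\omega}(D_\omega(M)).
\]
The test separates the two values
\[
y_1=(1+\delta)(1-2\cdot4^{-J}),\qquad
y_0=\sqrt{1+\delta^2(\alpha_k^2+k^{-2})}+\sqrt{3/J}.
\]

\begin{lemma}\label{lem:test}
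The function $\Psi$ has the following properties.
\begin{itemize}
\item[(i)] $\Psi(M)\le4\|M\|$ for all $M$.
\item[(ii)] If one $M_a$ equals $I_k/\sqrt k$ and the others vanish, then $\Psi(M)\ge y_1$.
\item[(iii)] For every $\eps'>0$ there is $\theta>0$, depending on $k,J,\delta,\eps'$ but not on $R$, such that $\max_a\|M_a\|_{\F}\le\theta\|M\|$ implies $\Psi(M)\le(y_0+\eps')\|M\|$.
\end{itemize}
\end{lemma}

As $J,k\to\infty$ and $\delta\to\alpha^{-2}$, we have
\begin{equation}\label{eq:ratio}
\frac{y_0}{y_1}\longrightarrow\frac{\sqrt{1+\alpha^{-2}}}{1+\alpha^{-2}}=\beta .
\end{equation}
This is the origin of the constant in \eqref{eq:beta}.

\subsection{The reduction}
Take an instance from Theorem~A. Attach a tuple $M_v=(M_{v,a})_{a\in[R]}$ to each vertex $v$, and stack all the blocks into one matrix $\mathbf M\in\bbR^{m\times k}$, where $m=|\cV|Rk$. Call $\mathbf M$ \emph{consistent} if
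\begin{equation}\label{eq:cons}
\sum_{a:\,\pi_{e,u}(a)=b}M_{u,a}=\sum_{a:\,\pi_{e,v}(a)=b}M_{v,a}
\qquad\text{for all } e=\{u,v\}\in\cE,\ b\in[R'].
\end{equation}
Equivalently, each column of $\mathbf M$ lies in a fixed subspace of $\bbR^m$. The orthogonal projector $\Pi$ onto this subspace is rational and computable in polynomial time. With $v$ uniform in $\cV$, let
\[
\val=\max\big\{\E_v\Psi(M_v):\ \mathbf M\text{ consistent},\ \E_v\|M_v\|^2\le1\big\}.
\]

In a YES instance, put $M_{v,a}=I_k/\sqrt k$ when $a$ is the label of $v$ in a satisfying labeling, and $M_{v,a}=0$ otherwise. This matrix is consistent, and Lemma~\ref{lem:test}(ii) gives $\val\ge y_1$. The NO case is a matrix-valued version of the decoding argument in \cite[Section 3]{brs}.

\begin{lemma}\label{lem:sound}
For all $k,J,\delta$ as above and every $\eps'\in(0,1)$, one can choose $\zeta,\gamma>0$ so that $\val\le y_0+2\eps'$ in every NO instance.
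\end{lemma}

It remains to express $\val$ as an OMCCA optimum. Enumerate the pairs $(v,\omega)$ as $j=1,\dots,\ell_0$. Put $A_j=A_\omega$, and let $B_j$ be the matrix for which
\[
B_j\mathbf M=\sqrt k\,D_\omega\big((\Pi\mathbf M)_v\big).
\]
Each $B_j$ is rational because $d$ is a perfect square. With all parameters fixed, $\ell_0=O(|\cV|)$ and $\|B_j\|_2=O(1)$. By homogeneity,
\begin{equation}\label{eq:mu}
\max_{\|\mathbf M\|_{\F}\le1}\ \frac1{\ell_0}\sum_{j=1}^{\ell_0}N_{A_j}(B_j\mathbf M)
=\sqrt{k/|\cV|}\;\val .
\end{equation}

It suffices to specify a rational block matrix $C=[C_{i,j}]\succeq0$, because rational centered data can be recovered from it in polynomial time. Indeed, symmetric elimination writes $C$ as a sum of terms $(a/b)uu^{\T}$, with $u$ rational and $a,b$ positive integers. We have $a/b=ab/b^2$, and the binary expansion of $ab$ writes it as a sum of $O(1+\log ab)$ squares. This gives $C=SS^{\T}$ with $S$ rational. The matrix $\frac12[S,S,-S,-S]$ is centered and has the same Gram matrix.

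\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By \eqref{eq:ratio}, we can fix $\delta$, $J$, a rational $\eps'\in(0,1)$ and $k_0\ge16^J$ such that
\begin{equation}\label{eq:choice}
\Big(\frac{y_0+2\eps'}{y_1}\Big)^2\le(1-\eps')(\beta^2+\eps)\qquad\text{for all }k\ge k_0 .
\end{equation}
Fix $k\ge k_0$, and take $\zeta,\gamma$ from Lemma~\ref{lem:sound}. Choose a rational constant $\lambda>0$ with $\lambda^2B_jB_j^{\T}\preceq A_j$ for all $j$. Repeat every pair $(A_j,B_j)$ the same number of times, to be chosen below, and index the resulting list by $i\in[\ell]$. Set
\[
C_{i,i}=A_i,\qquad C_{i,j}=\lambda^2B_iB_j^{\T}\quad(i\ne j).
\]
Then $C\succeq0$, since it is a Gram matrix plus a positive semidefinite block diagonal matrix. Each $A_i$ has order at most $(R+1)k$ and condition number $(k/d)^2\le256^J=:\kappa$.

For feasible $\{X_i\}$, put
\[
Y_i=\frac{\lambda B_i^{\T}X_i}{\sqrt{\tr(X_i^{\T}A_iX_i)}},\qquad \bar Y=\frac1\ell\sum_iY_i .
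\]
Then $\|Y_i\|_{\F}\le1$, and $\langle Z_i,Z_j\rangle=\langle Y_i,Y_j\rangle$ for $i\ne j$. Hence
\[
f=\|\bar Y\|_{\F}^2-\frac1{\ell-1}\Big(\frac1\ell\sum_i\|Y_i\|_{\F}^2-\|\bar Y\|_{\F}^2\Big),
\]
and the expression in parentheses lies in $[0,1]$. Write $\|\bar Y\|_{\F}=\max_{\|\mathbf M\|_{\F}\le1}\langle\bar Y,\mathbf M\rangle$ and maximize over the $X_i$ first. By \eqref{eq:mu},
\begin{equation}\label{eq:sandwich}
\frac{\lambda^2k}{|\cV|}\val^2-\frac1{\ell-1}\ \le\ f_{\opt}\ \le\ \frac{\lambda^2k}{|\cV|}\val^2 .
\end{equation}

Let $f_1=\lambda^2ky_1^2/|\cV|$ and $f_0=(1-\eps')f_1$. Polynomially many repetitions ensure that $1/(\ell-1)\le\eps'f_1$ and $\ell^{-1/2}\le f_0$. In a YES instance, \eqref{eq:sandwich} gives $f_{\opt}\ge f_0$. In a NO instance, \eqref{eq:sandwich}, Lemma~\ref{lem:sound} and \eqref{eq:choice} give $f_{\opt}\le(\beta^2+\eps)f_0$.
\end{proof}

\subsection{Tree weighting}
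The tree weighting of \cite{zwbl} starts from the scores
\[
\widehat\rho_{ij}=\frac{\|C_{i,j}\|_{\tr}}{\sqrt{\tr(C_{i,i})\tr(C_{j,j})}}
\]
and selects a spanning tree of largest total score. It then applies a soft-max on the tree: $\rho_{ij}$ is proportional to $\exp(b\widehat\rho_{ij})$ on its edges and is zero elsewhere. Here $b$ is a fixed parameter.

\begin{corollary}\label{cor:tree}
For every $\eps>0$ and every sufficiently large fixed $k$, it is NP-hard to approximate $f_{\opt}$ within $\beta+\eps$ under tree weighting.
\end{corollary}

\begin{proof}
By \eqref{eq:ratio}, choose the parameters so that $(y_0+2\eps')/y_1\le\beta+\eps/2$. Discard the pairs $(A_j,B_j)$ with $B_j=0$, and let $\ell_1$ pairs remain. If none remains, then $\val=0$ and the instance is a NO instance. Otherwise add a view with index $0$, and set
\[
C_{0,0}=I_m,\qquad C_{j,j}=A_j,\qquad C_{j,0}=\lambda B_j,\qquad C_{i,j}=0\quad(i\ne j,\ i,j\ge1).
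\]
For a sufficiently small rational $\lambda>0$ of inverse polynomial size, $C\succ0$. The positive scores are exactly the $\widehat\rho_{0j}$, and they are $O(\lambda)$. So the selected tree is the star centered at view $0$, and each of its edges has total weight $(1+O(\lambda))/\ell_1$. Since $N_A\ge0$,
\[
f_{\opt}=(1+O(\lambda))\,\frac{\lambda}{\ell_1}\max_{X_0\in\bbO^{m\times k}}\sum_jN_{A_j}\big(B_jX_0/\sqrt k\big).
\]
By \eqref{eq:mu}, the maximum is at most $\ell_0\sqrt{k/|\cV|}\,(y_0+2\eps')$ in a NO instance. In a YES instance, the matrix $\mathbf M$ built from a satisfying labeling has $\sqrt{k/|\cV|}\,\mathbf M\in\bbO^{m\times k}$. Taking this matrix as $X_0$ shows that the maximum is at least $\ell_0\sqrt{k/|\cV|}\,y_1$. The claim follows for small $\lambda$.
\end{proof}

The same instances apply to the top-$p$ weighting of \cite{zwbl}, which keeps the $p$ largest scores, when $p=\ell-1$.

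\section{A Matching Algorithm}\label{sec:alg}

As is customary for semidefinite rounding, we treat Gaussian sampling and standard matrix decompositions as exact operations.

\subsection{A semidefinite relaxation}
Let $N=\sum_in_i$, and partition $W\in\bbR^{N\times N}$ like $C$. Consider
\begin{equation}\label{eq:sdp}
\max_{W\succeq0}\ \langle C,W\rangle\quad\text{s.t.}\quad
\tr(C_{i,i}W_{i,i})=1,\quad kW_{i,i}\preceq\tr(W_{i,i})I_{n_i},\quad i\in[\ell].
\end{equation}
For feasible $\{X_i\}$, let $\widehat X_i=X_i/\|S_i^{\T}X_i\|_{\F}$. The blocks $W_{i,j}=\widehat X_i\widehat X_j^{\T}$ are feasible for \eqref{eq:sdp} and have value $\|\sum_iZ_i\|_{\F}^2$. By \eqref{eq:unif}, the optimum of \eqref{eq:sdp} is therefore at least $\ell(\ell-1)f_{\opt}+\ell$. Deleting the off-diagonal blocks shows that it is also at least $\ell$.

\subsection{The Proposed Algorithm}
We first round a single view. The data are $n\times n$ matrices $A\succ0$ and $P$, with $0\preceq P\preceq I_n$ and $\tr P=k$, together with $T\in\bbR^{n\times N}$ and a sample $\Omega\in\bbR^{N\times k}$, where $N\ge n$. We seek $X\in\bbO^{n\times k}$ with a large value of
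\[
\psi(X)=\frac{\langle X,T\Omega\rangle}{\sqrt{\tr(X^{\T}AX)}} .
\]

We may assume the normal form
\begin{equation}\label{eq:normal}
N=n,\quad P=\diag(p_1,\dots,p_n),\quad p_1\ge\dots\ge p_n>0,\quad K:=P^{1/2}T\succeq0 .
\end{equation}
To reach it, take a thin eigendecomposition $P=UP_0U^{\T}$ with $P_0\succ0$. Take also a polar decomposition $P_0^{1/2}U^{\T}T=KF$, with $K\succeq0$ and $FF^{\T}=I$. Replace $(A,P,T,\Omega)$ by $(U^{\T}AU,\,P_0,\,P_0^{-1/2}K,\,F\Omega)$, and map a solution $X$ back to $UX$. The matrix $F\Omega$ again has independent $N(0,1/k)$ entries. The values of $\psi$, $\tr(AP)$ and $\|P^{1/2}T\|_{\tr}$ are unchanged.

The rounding takes a polar factor in only $k$ rows and leaves all other rows linear in $\Omega$. Roughly, the $k$ rows contribute $\tr(AP)$ to $\tr(X^{\T}AX)$, and the linear rows contribute $\alpha^2\tr(AP)$. This accounts for the factor $1+\alpha^2$ in \eqref{eq:beta}. The $k$ rows must also compensate for the failure of the linear rows to have orthogonal columns. The next lemma selects them so that this compensation costs nothing in the limit. Put
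\[
t_i=\alpha\min\{\sqrt{p_i},\,1/2\},\qquad w=\frac1k\sum_{i=1}^np_i(1-p_i)t_i^2\ \le\ \frac{\alpha^2}{4}.
\]

\begin{lemma}\label{lem:sample}
One can compute in polynomial time a probability distribution on at most $n$ subsets $L\subset[n]$ of size $k$, with marginals $x_i=\Pr(i\in L)$, such that
\begin{itemize}
\item[(i)] $x_i\alpha+(1-x_i)t_i\ge\alpha\sqrt{p_i}$ for all $i$;
\item[(ii)] $x_i(1+w)+(1-x_i)t_i^2\le(1+\alpha^2)p_i$ for all $i$;
\item[(iii)] $\sum_{i\notin L}t_i^4\le kw+1$ for every $L$ in the support.
\end{itemize}
\end{lemma}

Fix $L$ in the support. Let $\Omega_L$ and $\Omega_{L^c}$ consist of the rows of $\Omega$ inside and outside $L$. Let $O$ be the orthogonal polar factor of $\Omega_L$, and set
\[
B=\diag(t_i)_{i\notin L}\,\Omega_{L^c},\qquad s=\frac1k\sum_{i\notin L}t_i^2\le\alpha^2,\qquad
Y=(1+w+s)I_k-B^{\T}B .
\]
Listing the rows in $L$ first, define
\begin{equation}\label{eq:G}
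G_L=\begin{bmatrix}OY_+^{1/2}\\ B\end{bmatrix},\qquad
Q_L=\begin{bmatrix}(1+w)I_k&0\\0&\diag(t_i^2)_{i\notin L}\end{bmatrix}.
\end{equation}
Both matrices are then returned to the original ordering of the indices. On the event $\cG_L=\{Y\succeq0\}$ we have $G_L^{\T}G_L=(1+w+s)I_k$. So $G_L$ is feasible after a rescaling, which does not change $\psi$.

\begin{algorithm}[h]
\caption{Rounding one view}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $A$, $P$, $T$, $\Omega$;
\ENSURE $X\in\bbO^{n\times k}$.
\STATE pass to the normal form \eqref{eq:normal} and compute the sets $L$ of Lemma~\ref{lem:sample};
\STATE start a list of candidates with $\pm X_0$, for an arbitrary feasible $X_0$;
\STATE for each $L$ such that $\cG_L$ holds, add $\pm G_L/\sqrt{1+w+s}$ to the list;
\RETURN the candidate with the largest $\psi$, in the original coordinates.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
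\caption{Semidefinite rounding for uniformly weighted OMCCA}\label{alg:all}
\begin{algorithmic}[1]
\REQUIRE $\{S_i\}$, $k$, and a tolerance $\eps>0$;
\ENSURE $\{X_i\in\bbO^{n_i\times k}\}$.
\STATE find a feasible $W$ for \eqref{eq:sdp} with at least $1-\eps/2$ times the optimal value;
\STATE factor $W=VV^{\T}$, with block rows $V_i\in\bbR^{n_i\times N}$, and draw one $\Omega\in\bbR^{N\times k}$;
\STATE for each $i$, obtain $X_i$ from Algorithm~\ref{alg:one} with this $\Omega$ and with $A=C_{i,i}$, $P=kW_{i,i}/\tr(W_{i,i})$, $T=\sum_jC_{i,j}V_j$;
\RETURN $\{X_i\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation analysis}
In this subsection and in Appendix~\ref{app:alg}, we take $k\ge2$, and all constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $n$, $A$, $P$ or $T$.

\begin{lemma}\label{lem:mom}
For every $L$ in the support, the following hold.
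\begin{itemize}
\item[(i)] $\Pr(\cG_L)\ge1-e^{-k/800}$.
\item[(ii)] $\E[\Omega G_L^{\T}]$ is diagonal. Its $i$th diagonal entry equals $t_i$ for $i\notin L$, and is at least $(1-2/k)\alpha_k$ for $i\in L$.
\item[(iii)] For every fixed $H\succeq0$,
\begin{align*}
\big\|\tr(G_L^{\T}HG_L)\big\|_{L^2}&=O(1)\tr(HQ_L),\\
\big\|\big(\tr(G_L^{\T}HG_L)-\tr(HQ_L)\big)\mathbf 1_{\cG_L}\big\|_{L^2}&=O(k^{-1/2})\tr(HQ_L).
\end{align*}
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:one}
There are numbers $\beta_k\ge0$, depending only on $k$ and tending to $\beta$, such that the output of Algorithm~\ref{alg:one} satisfies
\[
\E\,\psi(X)\ge\beta_k\,\frac{\|P^{1/2}T\|_{\tr}}{\sqrt{\tr(AP)}} .
\]
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}, so that $\|P^{1/2}T\|_{\tr}=\tr K$. Write $\E$ for the expectation over $\Omega$, and $\E_L$ for the average over $L$. Lemma~\ref{lem:sample}(ii) says that
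\begin{equation}\label{eq:Q}
\E_LQ_L\preceq(1+\alpha^2)P .
\end{equation}
Define
\begin{gather*}
r_L=\langle G_L,T\Omega\rangle,\qquad c_L=\tr(G_L^{\T}AG_L),\qquad \bar c_L=\tr(AQ_L),\\
\chi_L=\mathbf 1_{\cG_L}\min\big\{1,\sqrt{\bar c_L/c_L}\big\}.
\end{gather*}
The output always has $\psi(X)\ge0$, and it has $\psi(X)\ge|r_L|/\sqrt{c_L}$ on $\cG_L$. Hence
\begin{equation}\label{eq:point}
\sqrt{\bar c_L}\,\psi(X)\ge\chi_Lr_L\qquad\text{for every }L .
\end{equation}

We have $T_{ii}=K_{ii}/\sqrt{p_i}\ge0$. Put $\vartheta_k=\min\{1,(1-2/k)\alpha_k/\alpha\}$, so that $\vartheta_k\to1$. Lemma~\ref{lem:mom}(ii) and Lemma~\ref{lem:sample}(i) give
\begin{equation}\label{eq:mean}
\E_L\E\,r_L\ge\vartheta_k\sum_iT_{ii}\big(x_i\alpha+(1-x_i)t_i\big)\ge\vartheta_k\,\alpha\tr K .
\end{equation}

Next we bound the loss caused by $\chi_L$. Since
$0\le1-\chi_L\le\mathbf 1_{\cG_L^c}+\mathbf 1_{\cG_L}|c_L/\bar c_L-1|$,
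parts (i) and (iii) of Lemma~\ref{lem:mom} give $\|1-\chi_L\|_{L^2}=O(k^{-1/2})$. Let $H=P^{-1/2}KP^{-1/2}$. The Cauchy--Schwarz inequality, applied to $r_L=\langle K^{1/2}P^{-1/2}G_L,\,K^{1/2}\Omega\rangle$, gives
\[
r_L^2\le\tr(G_L^{\T}HG_L)\,\tr(\Omega^{\T}K\Omega).
\]
Also $\|\tr(\Omega^{\T}K\Omega)\|_{L^2}\le\sqrt3\,\tr K$. By Lemma~\ref{lem:mom}(iii) and \eqref{eq:Q},
\[
\E_L\E\,r_L^2=O(1)\tr(HP)\tr K=O(1)(\tr K)^2 .
\]
Consequently $\E_L\E\,|(1-\chi_L)r_L|=O(k^{-1/2})\tr K$.

Finally, \eqref{eq:Q} gives $\E_L\sqrt{\bar c_L}\le\sqrt{(1+\alpha^2)\tr(AP)}$. Averaging \eqref{eq:point} and using \eqref{eq:mean}, we obtain
\[
\sqrt{(1+\alpha^2)\tr(AP)}\;\E\,\psi(X)\ge\big(\vartheta_k\alpha-O(k^{-1/2})\big)\tr K .
\]
Together with $\psi(X)\ge0$, this proves the theorem.
\end{proof}

\begin{theorem}\label{thm:alg}
For every $\eps\in(0,\beta^2)$ there is $k_0$ such that the following holds for all $k\ge k_0$ and all uniformly weighted instances. Algorithm~\ref{alg:all} runs in polynomial time, and its output satisfies
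\[
\E f(\{X_i\})\ge(\beta^2-\eps)f_{\opt}-\frac1{\ell-1}.
\]
For the equivalent objective $\|\sum_iZ_i\|_{\F}^2$, it attains the ratio $\beta^2-\eps$ in expectation with no additive term.
\end{theorem}

\begin{proof}
We correlate the rounded solution with the Gaussian one, as in the method of Rietz used in \cite{bks}. Let $H=\sum_jS_j^{\T}V_j$. Then
\[
\E\|H\Omega\|_{\F}^2=\|H\|_{\F}^2=\langle C,W\rangle .
\]
For view $i$ we have $T=S_iH$, $P/\tr(AP)=W_{i,i}=V_iV_i^{\T}$, and $\psi(X_i)=\langle Z_i,H\Omega\rangle$. Theorem~\ref{thm:one} gives
\[
\E\langle Z_i,H\Omega\rangle\ge\beta_k\|W_{i,i}^{1/2}S_iH\|_{\tr}
=\beta_k\|V_i^{\T}S_iH\|_{\tr}\ge\beta_k\langle S_i^{\T}V_i,H\rangle .
\]
Summing over $i$ yields $\E\langle\sum_iZ_i,H\Omega\rangle\ge\beta_k\langle C,W\rangle$. By the Cauchy--Schwarz inequality,
\[
\E\Big\|\sum_iZ_i\Big\|_{\F}^2\ge\beta_k^2\langle C,W\rangle
\ge\beta_k^2(1-\eps/2)\big(\ell(\ell-1)f_{\opt}+\ell\big).
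\]
For large $k$ we have $\beta_k^2(1-\eps/2)\ge\beta^2-\eps$, and both bounds follow from \eqref{eq:unif}. The work consists of one semidefinite program and $O(N)$ matrix decompositions.
\end{proof}

\begin{remark}
Two comments relate Theorems~\ref{thm:hard} and~\ref{thm:alg} to each other and to \cite{zwbl}.
\begin{itemize}
\item[(a)] For large fixed $k$, the factor $\beta^2-\eps$ in Theorem~\ref{thm:alg} cannot be replaced by $\beta^2+\eps$ for any randomized polynomial-time algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, apply Theorem~\ref{thm:hard} with $\eps/4$. We may take $\ell$ as large as we wish, and $f_0\ge\ell^{-1/2}$. So on YES instances the improved algorithm would have $\E f\ge(\beta^2+3\eps/4)f_{\opt}$. Since $f\le f_{\opt}$, it would return $f\ge(\beta^2+\eps/2)f_0$ with probability at least $\eps/4$. No such value exists in a NO instance.
\item[(b)] The output of Algorithm~\ref{alg:all} can serve as the initial point of the SCF-based method of \cite{zwbl}. If the best iterate is retained, that method inherits the guarantee of Theorem~\ref{thm:alg}. By (a), no other polynomial-time initialization or updating scheme has a better limiting ratio, under the same complexity assumption.
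\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:concl}
For uniformly weighted OMCCA, the best polynomial-time approximation ratio tends to $64/(64+9\pi^2)$ as $k\to\infty$, provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and an additive term $1/(\ell-1)$ is allowed. The identity $\beta^{-2}=\alpha^{-2}+1$ displays the two sources of loss. The first term comes from orthogonalizing a Gaussian matrix. The second comes from the variance that orthonormality forces into the denominator.

These are worst-case results. Our values of $k_0$ are large, and the hard instances have many views and small optimal correlation, so they do not conflict with the experiments in \cite{zwbl}. We have not determined the threshold for an individual $k\ge2$, for a bounded number of views, or for tree weighting.

\appendix

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
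Split a feasible $G$ into blocks $G'$ and $G''$ in the same way as $D$. We have $G''^{\T}G''=I_k-G'^{\T}G'$ and $\rank G'\le k-d$. So the $d$ largest singular values of $G''$ equal $1$. Let $r^2$ be the sum of the squares of the others. Since $\|G'\|_2\le1$, von Neumann's trace inequality gives
\[
\langle G,D\rangle\le\|D'\|_{\tr}+r\|D''\|_{\F}+\|D''\|_{(d)} .
\]
By the Cauchy--Schwarz inequality, the first two terms sum to at most
\[
\sqrt{d+r^2}\,\big(\|D'\|_{\tr}^2/d+\|D''\|_{\F}^2\big)^{1/2}.
\]
The lemma follows because $\tr(G^{\T}AG)\ge\|G''\|_{\F}^2=d+r^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $H=\sum_aU_aM_a$, $\Gamma_M=\sum_aM_a^{\T}M_a$ and $\Sigma=D''^{\T}D''$. The matrices $U_aM_a$ are independent and centered, with $\|U_aM_a\|_{\F}=\|M_a\|_{\F}$. Because of the random signs, distinct rows of $H$ are uncorrelated, and each row has covariance $\Gamma_M/k$. Since $\E[U_a''^{\T}U_a'']=(d/k)I_k$ for each $d$, we also have $\E\Sigma=\Gamma_M$. In particular,
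\begin{equation}\label{eq:second}
\E\|H\|_{\F}^2=\E\|D''\|_{\F}^2=\|M\|^2 .
\end{equation}
The matrix $D'$ is $\delta\sqrt{d/k}$ times a submatrix of $H$. Lemma~\ref{lem:bound} therefore gives
\begin{equation}\label{eq:up}
N_{A_\omega}(D_\omega(M))\le
\sqrt{\frac{\delta^2\|H\|_{\tr}^2}{k}+\tr\Sigma}+\frac{\|\Sigma^{1/2}\|_{(d)}}{\sqrt d}
\le\delta\|H\|_{\F}+2\|D''\|_{\F}.
\end{equation}

(i) This follows from \eqref{eq:second}, \eqref{eq:up} and $\delta\le2$.

(ii) Here $D'=(\delta\sqrt d/k)U_a'$, and the only nonzero block of $D''$ is $U_a''/\sqrt d$. Let $G$ contain $U_a'$ and $U_a''$ in the corresponding positions and zeros elsewhere. Then $G^{\T}G=I_k$ and
\[
\langle G,D_\omega(M)\rangle=\sqrt d\,\big(\delta(1-d/k)+1\big),\qquad
\tr(G^{\T}A_\omega G)\le d\,(1+d/k).
\]
The value of $G$ in \eqref{eq:N} is thus at least $(1+\delta)(1-2d/k)\ge y_1$.

(iii) Suppose that no $\theta$ works. Then there is a sequence of tuples $M$, possibly of different lengths, with
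\[
\|M\|=1,\qquad \max_a\|M_a\|_{\F}\to0,\qquad \Psi(M)>y_0+\eps' .
\]
Along a subsequence, $\Gamma_M\to\Gamma$, where $\Gamma\succeq0$ and $\tr\Gamma=1$. By the Lindeberg central limit theorem in the fixed space $\bbR^{k\times k}$, the matrix $H$ converges in distribution to $\Omega\Gamma^{1/2}$, with $\Omega\in\bbR^{k\times k}$. For each $d\in\cD$, independence gives
\[
\E\|\Sigma-\Gamma_M\|_{\F}^2\le(k/d)^2\sum_a\|M_a\|_{\F}^4\longrightarrow0 .
\]
So $(H,\Sigma)$ converges in distribution to $(\Omega\Gamma^{1/2},\Gamma)$. The middle expression in \eqref{eq:up} is a continuous function of $(H,\Sigma)$. It is bounded in $L^2$ by \eqref{eq:second}, so its expectation converges. With $\xi=\|\Omega\Gamma^{1/2}\|_{\tr}/\sqrt k$, Jensen's inequality gives
\begin{equation}\label{eq:limsup}
\limsup\Psi(M)\le\sqrt{1+\delta^2\,\E\xi^2}+\frac1J\sum_{d\in\cD}\frac{\|\Gamma^{1/2}\|_{(d)}}{\sqrt d}.
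\end{equation}

The map $\Gamma\mapsto\E\tr\big((\Omega\Gamma\Omega^{\T})^{1/2}\big)$ is concave and invariant under orthogonal conjugation. Among positive semidefinite matrices of trace one it is therefore largest at $I_k/k$. This gives $\E\xi\le\alpha_k$. Moreover, $\|E\Gamma^{1/2}\|_{\tr}\le\|E\|_{\F}$ for every $E$, so $\xi$ is a $k^{-1/2}$-Lipschitz function of $\Omega$. The entries of $\Omega$ have variance $1/k$, and the Gaussian Poincar\'e inequality bounds the variance of $\xi$ by $k^{-2}$. Hence $\E\xi^2\le\alpha_k^2+k^{-2}$.

For the last term of \eqref{eq:limsup}, let $z\in\bbR^k$ list the eigenvalues of $\Gamma^{1/2}$ in nonincreasing order, so that $\|z\|_2=1$. Let $u_d\in\bbR^k$ have its first $d$ entries equal to $d^{-1/2}$ and the rest equal to zero. Then $\|\Gamma^{1/2}\|_{(d)}/\sqrt d=u_d^{\T}z$, and $u_{4^i}^{\T}u_{4^j}=2^{-|i-j|}$. It follows that $\|\sum_{d\in\cD}u_d\|_2^2\le3J$, so the last term is at most $\sqrt{3/J}$. Thus $\limsup\Psi(M)\le y_0$, a contradiction.
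\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Take $\theta$ from Lemma~\ref{lem:test}(iii), and define, in this order,
\[
c=\frac{\eps'}{12},\quad \sigma=\theta c,\quad K=\frac{4}{\sigma^2c^2},\quad
\zeta=\frac{c^4}{4K^2},\quad t=t(\zeta),\quad \gamma=\frac{c^4}{4(4t^2K)^2}.
\]
There is no circularity, because $\theta$ does not depend on $R$. Suppose that a consistent $\mathbf M$ has $\E_v\|M_v\|^2\le1$ and $\E_v\Psi(M_v)>y_0+2\eps'$. We construct a labeling that satisfies at least $\zeta|\cE|$ edges.

Let $\cV_0=\{v:\max_a\|M_{v,a}\|_{\F}>\theta\|M_v\|\}$. Parts (i) and (iii) of Lemma~\ref{lem:test} give
\[
\E_v\big[\mathbf 1_{\cV_0}\|M_v\|\big]\ge\eps'/4=3c .
\]
The vertices with $\|M_v\|<c$ contribute at most $c$ to this expectation. Those with $\|M_v\|>1/c$ contribute at most $c\,\E_v\|M_v\|^2\le c$. Let $\cV_1$ be the set of the remaining vertices of $\cV_0$. Then $\E_v[\mathbf 1_{\cV_1}\|M_v\|]\ge c$, and the Cauchy--Schwarz inequality gives $|\cV_1|\ge c^2|\cV|$. By (P3), $\cV_1$ spans at least $(c^4/2)|\cE|$ edges.

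For $v\in\cV_1$, define
\[
\Lambda_v=\{a:\|M_{v,a}\|_{\F}\ge\sigma/2\},\qquad
\Lambda_v'=\{a:\|M_{v,a}\|_{\F}\ge\sigma/(4t)\}.
\]
Then $|\Lambda_v|\le K$ and $|\Lambda_v'|\le4t^2K$, and some label $a_v$ has $\|M_{v,a_v}\|_{\F}\ge\sigma$. Call an edge $e$ inside $\cV_1$ good if $\pi_{e,v}$ is injective on $\Lambda_v'$ at both endpoints $v$. By (P1) and a union bound over pairs of labels and over endpoints, at most $\gamma(4t^2K)^2|\cE|=(c^4/4)|\cE|$ edges inside $\cV_1$ are not good. So there are at least $(c^4/4)|\cE|$ good edges.

Let $e=\{u,v\}$ be good, and consider \eqref{eq:cons} with $b=\pi_{e,u}(a_u)$. On the left, every label other than $a_u$ lies outside $\Lambda_u'$. By (P2), the left side has Frobenius norm at least $3\sigma/4$. On the right, the labels outside $\Lambda_v'$ contribute at most $\sigma/4$, and at most one label lies in $\Lambda_v'$. Such a label must therefore exist and belong to $\Lambda_v$. Thus some pair in $\Lambda_u\times\Lambda_v$ satisfies $e$.

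Label each $v\in\cV_1$ independently and uniformly from $\Lambda_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $K^{-2}$. The expected number of satisfied edges is at least $\zeta|\cE|$, which is impossible in a NO instance.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Define
\begin{gather*}
x_i^-=\max\{0,\,2\sqrt{p_i}-1\},\qquad x_i^0=p_i\big(1-w+(1-p_i)t_i^2\big),\\
x_i^+=\max\{x_i^-,x_i^0\}.
\end{gather*}
We have $x_i^-\le p_i$ and $0\le x_i^0\le p_i(2-p_i)\le1$. The definition of $w$ gives $\sum_ix_i^0=k$. Hence $\sum_ix_i^-\le k\le\sum_ix_i^+$. Let $x\in[0,1]^n$ be a point on the segment from $x^-$ to $x^+$ with $\sum_ix_i=k$.

For (i), suppose first that $p_i\le1/4$. Then $\alpha\ge t_i=\alpha\sqrt{p_i}$, which suffices. If $p_i>1/4$, the left side of (i) is $\alpha(1+x_i)/2$. This is at least $\alpha\sqrt{p_i}$ because $x_i\ge x_i^-$.

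For (ii), put $e_i=w-t_i^2\in(-1,1)$. Since $t_i^2\le\alpha^2p_i$, it suffices to show that $x_i(1+e_i)\le p_i$. As $x_i\le x_i^+$, we need only check this for $x_i^0$ and $x_i^-$. First,
\[
x_i^0(1+e_i)\le p_i(1-e_i)(1+e_i)\le p_i .
\]
Second, if $x_i^->0$, then $t_i^2=\alpha^2/4\ge w$. So $e_i\le0$ and $x_i^-(1+e_i)\le p_i$.

For (iii), we claim that $(1-x_i)t_i^2\le p_i(1-p_i)$. If $p_i\le1/4$, this follows from $\alpha^2\le3/4\le1-p_i$. If $p_i>1/4$, then
\[
(1-x_i)t_i^2\le2(1-\sqrt{p_i})\cdot\tfrac3{16}\le p_i(1+\sqrt{p_i})(1-\sqrt{p_i}).
\]
Multiplying the claim by $t_i^2$ and summing gives $\sum_i(1-x_i)t_i^4\le kw$.

We realize the marginals $x_i$ by systematic sampling \cite{madow}. Partition $(0,k]$ into consecutive half-open intervals of lengths $x_1,\dots,x_n$. Draw $u$ uniformly from $(0,1]$, and let $L$ index the intervals that contain one of $u,u+1,\dots,u+k-1$. Then $|L|=k$ and $\Pr(i\in L)=x_i$. At most $n$ sets occur, and $|L\cap[j]|\ge x_1+\dots+x_j-1$ for every $j$. Since $t_i$ is nonincreasing in $i$, summation by parts gives
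\[
\sum_{i\in L}t_i^4\ge\sum_ix_it_i^4-t_1^4 .
\]
Therefore $\sum_{i\notin L}t_i^4\le kw+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The matrix $O$ is Haar distributed and independent of $\Omega_{L^c}$. Also $\|Y_+\|_2\le1+w+s\le2$.

(i) We use two facts about a matrix $\Xi$ with $k$ columns and independent standard normal entries \cite[Propositions 10.1 and 10.3]{hmt}. First, $\E\|E\,\Xi\|_2\le\|E\|_{\F}+\sqrt k\,\|E\|_2$ for every fixed $E$. Second, a $1$-Lipschitz function of $\Xi$ exceeds its mean by $r$ with probability at most $e^{-r^2/2}$. Take $E=\diag(t_i)_{i\notin L}/\sqrt k$ and $r=\sqrt k/20$. Since $t_i\le\alpha/2$, with probability at least $1-e^{-k/800}$ we have $\|B\|_2\le\sqrt s+1.05\,\alpha/2$. Using $s\le\alpha^2\le3/4$, this implies
\[
\|B\|_2^2\le s+\alpha^2\big(1.05+1.05^2/4\big)<s+1,
\]
and hence $Y\succeq0$.

(ii) The law of $Y$ is invariant under orthogonal conjugation, so $\E Y_+^{1/2}=\varphi I_k$ for a scalar $\varphi$. Likewise $\E[\Omega_LO^{\T}]=\E(\Omega_L\Omega_L^{\T})^{1/2}=\alpha_kI_k$. By independence, the two diagonal blocks of $\E[\Omega G_L^{\T}]$ are $\varphi\alpha_kI_k$ and $\diag(t_i)_{i\notin L}$. The other two blocks vanish because $\E\Omega_L=\E O=0$.

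It remains to bound $\varphi$. Put $\mu=1+w$, so that $\E Y=\mu I_k$. A row $g$ of $\Omega$ satisfies $\E\|g^{\T}g-I_k/k\|_{\F}^2=1+1/k$. By independence of the rows and Lemma~\ref{lem:sample}(iii),
\[
\nu:=\frac1k\,\E\|Y-\mu I_k\|_{\F}^2=\frac{1+1/k}{k}\sum_{i\notin L}t_i^4\le w+\frac3k .
\]
For all real $y$ we have $\sqrt{\max\{y,0\}}\ge(3y-y^2)/2$. This is clear for $y<0$, and for $y=z^2$ with $z\ge0$ it reads $z(z-1)^2(z+2)\ge0$. Applying it to the eigenvalues of $Y/\mu$ gives
\[
\varphi\ge\sqrt\mu-\frac{\nu}{2\mu^{3/2}}\ge1-\frac{3}{2k}.
\]
The last step uses $\sqrt\mu-1=w/(1+\sqrt\mu)\ge w/(2\mu^{3/2})$.

(iii) By the spectral theorem and the triangle inequality in $L^2$, it suffices to treat $H=vv^{\T}$. Put $a=\|v_L\|_2$ and $b^2=\sum_{i\notin L}t_i^2v_i^2$, so that $v^{\T}Q_Lv=(1+w)a^2+b^2$. We have
\[
G_L^{\T}v=Y_+^{1/2}u+h,\qquad u=O^{\T}v_L,\qquad h=B^{\T}v_{L^c}.
\]
Here $h\sim N(0,(b^2/k)I_k)$, while $u$ is uniform on the sphere of radius $a$ and independent of $(Y,h)$. The first estimate follows from $\|G_L^{\T}v\|_2^2\le4a^2+2\|h\|_2^2$.

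On $\cG_L$, the difference $\|G_L^{\T}v\|_2^2-v^{\T}Q_Lv$ equals
\[
\Big(u^{\T}Y_+u-\frac{a^2}{k}\tr Y_+\Big)+a^2\Big(s-\frac{\|B\|_{\F}^2}{k}\Big)
+2u^{\T}Y_+^{1/2}h+\big(\|h\|_2^2-b^2\big).
\]
We bound the second moments of these four terms over the whole probability space. Given $Y$, the first term is centered, with variance at most $2a^4\tr(Y_+^2)/(k(k+2))\le8a^4/k$. The second has second moment $2a^4k^{-3}\sum_{i\notin L}t_i^4\le2a^4/k^2$. Averaging over $u$ first shows that the third has second moment at most $8a^2b^2/k$. The fourth has second moment $2b^4/k$. The sum of the four $L^2$ norms is therefore $O(k^{-1/2})(a^2+b^2)$, which proves the second estimate.
\end{proof}

\end{document}
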